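# A SHARP GROWTH THRESHOLD FOR THE MONOTONICITY OF PLANAR QUASILINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study operators $Au=-\operatorname{div}a(Du)$, with $a$ continuous, acting on maps from a planar domain into $\mathbb R^2$. If $a(\xi)=o(|\xi|^3)$, then $A$ is monotone up to an $L^2$ term if and only if $a+t\operatorname{cof}$ is pointwise monotone for some constant $t$. This fails at cubic growth: we give a quartic polynomial whose integral is strongly convex on every Dirichlet class, although no multiple of the determinant makes the polynomial convex. For these systems, the hypothesis of Zhang and Xiang on the principal operator therefore reaches beyond monotone fluxes exactly when $p\ge4$. The example also answers a question of Kim and Yan.

**Keywords.** Monotone operator, Integral convexity, Null Lagrangian, Korn inequality.

## 1. Introduction

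Zhang and Xiang [1] study solutions and optimal controls of $\dot u+A(t,u)=f(t,u)$ in an evolution triple $X\hookrightarrow H\hookrightarrow X^*$. Their principal operator has growth of order $p-1$ and satisfies
$$\langle Au-Av,u-v\rangle\ge c\|u-v\|_X^p-d\|u-v\|_H^2 .$$
In applying their theorems to parabolic systems, they refer to pointwise conditions on the coefficients of the kind found in [2]. The displayed inequality is only an integral condition. We ask how much further it allows the application to go.

For potential operators this is the problem of integral convexity, studied by Bögelein, Dacorogna, Duzaar, Marcellini and Scheven [3] and by Kim and Yan [4]. Kim and Yan remark that the only known integral convex functions $f(\xi)$ appear to be combinations of convex functions, null Lagrangians and rank-one convex quadratic forms. They ask whether there are others. Related coercivity questions for linear systems with discontinuous coefficients are treated by K. Zhang [5] and by Bevan, Kružík and Valdman [6].

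In this paper we find the exact threshold for second order systems with two components in two variables, whose flux depends only on the gradient.

- For $p<4$, and more generally for continuous fluxes of growth $o(|\xi|^3)$, the integral condition forces the operator to have a pointwise monotone flux (Theorem 1).
- For every $p\ge4$, there is a potential operator that satisfies the hypothesis of [1] and has no continuous monotone flux (Theorem 2). For $p=4$ the potential is a polynomial, explicit up to one small constant.

The second result answers the question of [4] for $N\times n$ matrices, for all $N,n\ge2$. The first shows that the list in [4] is complete for $C^1$ integrands of growth $o(|\xi|^4)$ on $2\times2$ matrices. We make no claim about the threshold in other dimensions.

Theorem 1 rests on prescribing $Du$ freely outside a small set, in the spirit of Alberti [7]. The difficulty is to make that set cost nothing. Theorem 2 rests on a Korn inequality whose constant is independent of its unbounded coefficients. Its proof uses the heat flow method familiar from Petermichl and Volberg [8] and a square function of Dorronsoro's type [9]. A multiscale analysis of nearly diagonal gradients was carried out earlier by Müller [10].

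## 2. Preliminaries

Let $\mathbb M=\mathbb R^{2\times2}$, with the Euclidean inner product. Let $G\subset\mathbb R^2$ be a bounded domain and $2\le p<\infty$. We take $X=W_0^{1,p}(G,\mathbb R^2)$, normed by $\|Du\|_p$, and $H=L^2(G,\mathbb R^2)$. A continuous flux $a:\mathbb M\to\mathbb M$ generates an operator by
$$\langle Au,\varphi\rangle=\int_G a(Du)\cdot D\varphi\,dx .$$
We use the hypothesis of [1] in the following form.

**Hypothesis (A).** $|a(\xi)|\le C(1+|\xi|^{p-1})$, and there are $c>0$ and $d\ge0$ such that
$$\langle Au-Av,u-v\rangle\ge c\|Du-Dv\|_p^p-d\|u-v\|_2^2\qquad(u,v\in X).$$

The last norm is that of $H$, as in Lemma 1(b) of [1]. The pseudomonotonicity required in [1] then holds, since $A$ is a continuous monotone operator plus a compact linear one.

We call $a$ *monotone* if
$$\Phi(\xi,\eta):=(a(\xi+\eta)-a(\xi))\cdot\eta\ge0\qquad(\xi,\eta\in\mathbb M).$$
We call $f$ *integral convex* if $\int_G f(Du)$ is convex on each class of Lipschitz maps with given boundary values.

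The following facts are standard; see [11, Chapters 3 and 5].

**(i)** The cofactor map is linear on $\mathbb M$, with $\operatorname{cof}\eta\cdot\eta=2\det\eta$ and $\operatorname{div}\operatorname{cof}Du=0$. Thus $a$ and $a+t\operatorname{cof}$ generate the same operator.

**(ii)** The null Lagrangians on $\mathbb M$ are the affine functions of $(\xi,\det\xi)$. A rank-one convex quadratic form on $\mathbb M$ is a convex form plus a multiple of $\det$.

**(iii)** Let $\eta_\pm=E_1+b_\pm E_2$, where $E_1,E_2$ have rank one and $b_+b_-<0$. For each $\epsilon>0$ there is a Lipschitz map $\varphi$, vanishing outside the unit square, which is locally affine with gradient in $\{\pm\eta_+,\pm\eta_-\}$ on an open subset of the square of measure at least $1-\epsilon$. Its Lipschitz constant is independent of $\epsilon$. This is the second order laminate that first splits $0$ into $\pm E_1$.

## 3. Pointwise Monotonicity below the Threshold

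In the two lemmas of this section we assume:

**Hypothesis (M).** The flux $a$ is continuous, $a(\xi)=o(|\xi|^3)$ at infinity, and
$$\int_{\mathbb R^2}\Phi(Du,D\varphi)\,dx\ge0$$
for all compactly supported Lipschitz maps $u,\varphi$.

We have no bound on the derivative of $a$. Averaging will serve in its place. For $R\ge0$, let $\Phi_R(\xi,\eta)$ be the mean of $\Phi(\xi+RZ,\eta)$ over $Z\in[-1,1]^4\subset\mathbb M$. For $R>0$, the symmetric difference of a cube of side $2R$ and its translate by $\eta$ has relative volume at most $C|\eta|/R$. Hence
$$|\Phi_R(\xi,\eta)|\le \frac{C|\eta|^2}{R}\,\sup\{|a(\xi')|:\ |\xi'|\le|\xi|+|\eta|+2R\}.\tag{3.1}$$

**Lemma 1.** For $u,\varphi$ as in (M) and every bounded measurable function $R\ge0$,
$$\int\Phi_{R(x)}(Du,D\varphi)\,dx\ge0 .$$

**Proof.** First let $R$ be smooth and compactly supported. Choose a periodic Lipschitz function $\theta$ whose derivative is uniformly distributed on $[-1,1]$. Apply (M) with $u$ replaced by
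$$u+\sum_{i,j=1}^2k_{ij}^{-1}R(x)\,\theta(k_{ij}x_j)\,e_i .$$
Letting the four frequencies tend to infinity one after another gives the assertion. The general case follows by bounded approximation of $R$, almost everywhere on $\operatorname{supp}\varphi$. ∎

The next lemma removes the requirement that the first argument of $\Phi$ be a gradient.

**Lemma 2.** Let $\varphi$ be Lipschitz and compactly supported, with $D\varphi=\eta_j$ on finitely many disjoint closed discs $B_j$. Then, for arbitrary $\xi_j\in\mathbb M$,
$$\sum_j|B_j|\,\Phi(\xi_j,\eta_j)+\int_{\mathbb R^2\setminus\bigcup B_j}\Phi(0,D\varphi)\,dx\ge0 .$$

**Proof.** Outside the discs we set $u=0$ and leave $\varphi$ unchanged. We describe the construction in the unit disc, with matrices $\xi,\eta$. It is transferred to each $B_j$ by translation and dilation.

Fix smooth functions $\psi_0,m_0:\mathbb R\to[0,1]$ as follows: $\psi_0=1$ on $(-\infty,-\frac1{16}]$ and $\psi_0=0$ on $[\frac1{16},\infty)$, while $m_0=1$ on $[-\frac1{16},\frac1{16}]$ and $m_0=0$ outside $[-\frac18,\frac18]$. Put
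$$\psi(s,\tau)=\psi_0(\tau-\tfrac14\sin s),\qquad m(s,\tau)=m_0(\tau-\tfrac14\sin s).$$
The mean $\bar m(\tau)$ of $m$ in $s$ satisfies $\sup\bar m<1$. Therefore
$$\omega(s,\tau)=\int_0^s\Big(\frac{1-m(s',\tau)}{1-\bar m(\tau)}-1\Big)ds'$$
is smooth, is $2\pi$-periodic in $s$, and vanishes for $|\tau|\ge\frac38$. Let $Y$ be piecewise linear, with $Y=0$ on $[-\frac12,\frac12]$ and $Y(\pm1)=\pm1$.

Take $0<\rho<\frac14$ and an integer $k\ge1/\rho$. On the annulus $1-2\rho\le|x|\le1$, use the polar angle $\vartheta$ and the coordinate $\tau\in[-1,1]$ defined by $|x|=1-\rho+\rho\tau$. In these coordinates define
$$\Pi(\tau,\vartheta)=\big(Y(\tau),\ \vartheta+k^{-1}\omega(k\vartheta,\tau)\big),$$
and extend $\Pi$ by the identity. Then $|D\Pi|\le C$. On the winding band
$$N=\{|\tau-\tfrac14\sin k\vartheta|\le\tfrac1{16}\}$$
we have $Y=0$ and $1+\partial_s\omega=0$. So $|D\Pi|\le C/(k\rho)$ on $N$.

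Set $u=\psi(k\vartheta,\tau)\,\xi x$ on the annulus and $u=\xi x$ on the inner disc. Then $|Du|\le Ck$ on $N$, and $Du\in\{0,\xi\}$ elsewhere. Apply Lemma 1 to $u$ and $\varphi\circ\Pi$, with $R=k\mathbf 1_N$. By (3.1), the integral over $N$ has absolute value at most
$$C\rho\,(k\rho)^{-2}k^{-1}\sup_{|\xi'|\le Ck}|a(\xi')| ,$$
which tends to zero as $k\to\infty$. The rest of the annulus contributes $O(\rho)$, uniformly in $k$. On the inner disc the integrand is $\Phi(\xi,\eta)$. Let $k\to\infty$ and then $\rho\to0$. ∎

**Theorem 1.** Let $a:\mathbb M\to\mathbb M$ be continuous, with $a(\xi)=o(|\xi|^3)$. The following are equivalent.

(a) There is $d\ge0$ such that $\int_G\Phi(Du,D\varphi)\ge-d\int_G|\varphi|^2$ for all Lipschitz $u,\varphi$ with compact support in $G$.

(b) There is $t\in\mathbb R$ such that $a+t\operatorname{cof}$ is monotone.

In particular, Hypothesis (A) with $p<4$ implies (b).

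**Proof.** By (i), (b) implies (a) with $d=0$.

Assume (a), and fix $x_0\in G$. Given compactly supported Lipschitz maps on $\mathbb R^2$, apply (a) to $\rho u((x-x_0)/\rho)$ and $\rho\varphi((x-x_0)/\rho)$. The two sides scale as $\rho^2$ and $\rho^4$, so letting $\rho\to0$ gives (M).

Set
$$t_-=\sup_{\xi,\ \det\eta>0}\frac{-\Phi(\xi,\eta)}{2\det\eta},\qquad t_+=\inf_{\xi,\ \det\eta<0}\frac{-\Phi(\xi,\eta)}{2\det\eta}.$$
If $t_-\le t_+$, both are finite, and any $t$ between them satisfies $\Phi+2t\det\eta\ge0$ whenever $\det\eta\ne0$. By continuity, (b) follows.

Suppose instead that $t_+<t<t_-$, and replace $a$ by $a+t\operatorname{cof}$. There are then $\xi_\pm,\eta_\pm$ with
$$\Phi(\xi_\pm,\eta_\pm)<0,\qquad \det\eta_+>0>\det\eta_- .$$
Mollifying $a$ preserves (M), because any linear map can be added to $u$ near $\operatorname{supp}\varphi$. So we may take $a$ smooth. By the mean value theorem, after changing $\xi_\pm$ we have $Da(\xi_\pm)\eta_\pm\cdot\eta_\pm<0$. Thus $\Phi(\xi_\pm,s\eta_\pm)<0$ for all small $s\ne0$ of either sign.

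The determinant is indefinite on the plane spanned by $\eta_+$ and $\eta_-$. This plane therefore has a basis $E_1,E_2$ of rank-one matrices, in which $\det$ is a nonzero multiple of the product of the coordinates. Multiply $\eta_+$ and $\eta_-$ by small nonzero numbers so that their first coordinates agree, and rescale $E_1$. We obtain $\eta_\pm=E_1+b_\pm E_2$ with $b_+b_-<0$. Moreover, for some $\kappa>0$,
$$\Phi(\xi_+,\pm\eta_+)\le-\kappa,\qquad \Phi(\xi_-,\pm\eta_-)\le-\kappa .$$

Take $\varphi$ from (iii). Choose finitely many disjoint closed discs in the open set given there, with total area at least $1-2\epsilon$. Assign $\xi_+$ to the discs where $D\varphi=\pm\eta_+$, and $\xi_-$ to the others. Lemma 2 gives $0\le-\kappa(1-2\epsilon)+C\epsilon$, which is false for small $\epsilon$. ∎

**Corollary 1.** Let $f\in C^1(\mathbb M)$ satisfy $f(\xi)=o(|\xi|^4)$. Then $f$ is integral convex if and only if $f+t\det$ is convex for some $t$.

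**Proof.** Let $f$ be integral convex. For compactly supported $\varphi$, the convex function $s\mapsto\int_G f(\xi+sD\varphi)$ is stationary at $0$. Hence $f$ is quasiconvex, and so convex in each entry. It follows that
$$\sup_{|\xi|\le R}|Df|\le CR^{-1}\sup_{|\xi|\le2R}|f|=o(R^3).$$
Now apply Theorem 1 to $a=Df$. The converse holds because $\det$ is a null Lagrangian. ∎

## 4. A Uniform Korn Inequality and the Counterexample

Write $\{f,g\}=\partial_1f\,\partial_2g-\partial_2f\,\partial_1g$. In this section $v:\mathbb R^2\to\mathbb R^2$ is an arbitrary smooth map. The map $\varphi:\mathbb R^2\to\mathbb R^2$ is smooth and, up to an additive constant, compactly supported. Define $r=(r_1,\dots,r_6)$ by
$$\begin{aligned}
r_1&=\partial_2\varphi_1,& r_3&=\{v_1,\varphi_1\},& r_4&=\{v_1,\varphi_2\}-\partial_1\varphi_1,\\
r_2&=\partial_1\varphi_2,& r_5&=\{\varphi_2,v_2\},& r_6&=\{\varphi_1,v_2\}-\partial_2\varphi_2 .
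\end{aligned}$$
Interchanging the indices $1$ and $2$ in $x$, $v$ and $\varphi$ interchanges the two rows. Put
$$\mathcal L=\{\operatorname{diag}(s,\pm s):s\in\mathbb R\},\qquad \Gamma=\{F\in\mathbb M:\ |F_{11}|,|F_{22}|\ge|F|/2\}.$$
The set $\mathcal L\setminus\{0\}$ lies in the interior of the cone $\Gamma$.

We shall bound $D\varphi$ in $L^2$ by $r$ and $\operatorname{dist}(D\varphi,\mathcal L)$, uniformly in $v$. Lemmas 3 and 4 give an estimate at one scale, and Lemmas 5 and 6 sum it over all scales.

Let $B_R$ be the disc of radius $R$ about $0$, and let $\gamma(x)=(4\pi)^{-1}e^{-|x|^2/4}$. Set
$$[g]=\sup_{R\ge1}\Big(\frac1{|B_R|}\int_{B_R}|g|^{5/3}\Big)^{3/5},\qquad F=\int\gamma\,D\varphi,\qquad \chi(x)=\varphi(x)-Fx-\frac1{|B_1|}\int_{B_1}\varphi .$$

**Lemma 3.** Consider a sequence of pairs $(v,\varphi)$ with $[D\varphi]$ bounded, $[r]\to0$, $F\in\Gamma$ and $|F|=1$. Along a subsequence, $\chi\to0$ in $L^5_{\rm loc}$, and locally uniformly on almost every horizontal and almost every vertical line.

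**Proof.** We suppress the index of the sequence and normalize $\int_{B_1}\varphi=0$. Along a subsequence, $\varphi$ converges weakly in $W^{1,5/3}_{\rm loc}$, and hence strongly in $L^5_{\rm loc}$. Since $r_1,r_2\to0$, the limit has the form $(g_1(x_1),g_2(x_2))$, with $g_i$ locally absolutely continuous. The bound on $[D\varphi]$ controls the Gaussian tails, so $F$ tends to the Gaussian mean of the limiting gradient. Since $F\in\Gamma$ and $|F|=1$, neither $g_i$ is constant.

Let $e$ be the difference between $\varphi$ and its limit. On a segment we have
$$\sup|e|^2\le C\int(|e|^2+|e||De|).$$
The right side tends to zero after integration in the transverse variable. Along a further subsequence, the convergence is therefore locally uniform on almost every horizontal and vertical line. It remains to prove that the $g_i$ are affine, and by symmetry we treat $g_2$.

Choose a rectangle $Q=I_1\times I_2$, with uniform convergence on $\partial Q$, such that each $g_i$ has different values at the ends of $I_i$. Choose $\alpha\in C_c^\infty(\mathbb R)$ supported strictly between the two end values of $g_1$. For all late terms, $\alpha(\varphi_1)$ vanishes near the vertical sides of $Q$. We normalize $\alpha$ so that $\int\alpha(\varphi_1)\,d\varphi_1=1$ along every path in $Q$ from the left side to the right side.

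Let $y$ range over the middle third between the end values of $g_2$. For late terms, the set $\{\varphi_2=y\}$ misses the horizontal sides. For almost every $y$, Sard's theorem shows that it is a smooth curve meeting each vertical side transversally, an odd number of times. It therefore contains a simple arc in $Q$ joining the two vertical sides. By the coarea formula,
$$\int dy\int_{Q\cap\{\varphi_2=y\}}|dv_1|\le\int_Q|\{v_1,\varphi_2\}|\le\int_Q(|r_4|+|D\varphi|)\le C .$$
So, for each late term, there is such an arc $\sigma$ on which $v_1$ oscillates by at most a fixed constant.

Choose a smooth function $T$ with $T'=1$ on $v_1(\sigma)$, such that $T,T',T''$ are bounded uniformly along the sequence. Put $w=T(v_1)$. The forms
$$T'(v_1)\,\alpha(\varphi_1)\,d\varphi_1,\qquad w\,\alpha'(\varphi_1)\,d\varphi_1$$
vanish near the vertical sides. Their exterior derivatives are $O(|r_3|)$, and so tend to zero in $L^1(Q)$. The first form has integral $1$ along $\sigma$. Use Stokes' theorem to compare $\sigma$, and each horizontal segment, with the bottom of $Q$. Uniformly in $x_2\in I_2$, we obtain
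$$\int_{I_1}T'(v_1)\alpha(\varphi_1)\partial_1\varphi_1\,dx_1=1+o(1),\qquad
\int_{I_1}w\,\alpha'(\varphi_1)\partial_1\varphi_1\,dx_1=\mu+o(1).\tag{4.1}$$
Here $\mu$ initially depends on the term of the sequence. Averaging in $x_2$ shows that it is bounded, so along a subsequence we may take it fixed.

Let $\kappa(x_2)$ be smooth and supported in the interior of $I_2$. Since $\kappa\,\alpha(\varphi_1)\varphi_2$ vanishes on $\partial Q$, its bracket with $w$ has integral zero. Expand this bracket, and integrate the term containing $\kappa'\partial_1w$ by parts in $x_1$. The result is
$$\int_Q\kappa\,T'(v_1)\big(\alpha(\varphi_1)(\partial_1\varphi_1+r_4)+\alpha'(\varphi_1)\varphi_2r_3\big)
=\int_Q\kappa'w\,\big(\alpha'(\varphi_1)\varphi_2\,\partial_1\varphi_1+\alpha(\varphi_1)r_2\big).$$
The terms containing $r$ tend to zero. On the right we may replace $\varphi_2$ by $g_2$, because $\varphi_2\to g_2$ in $L^5(Q)$ and $D\varphi$ is bounded in $L^{5/3}(Q)$. Now (4.1) gives $\int\kappa=\mu\int\kappa'g_2$. Thus $\mu g_2'=-1$ on $I_2$.

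By continuity, $g_2$ is affine on every interval at whose ends it takes different values. A maximal interval on which it is affine and nonconstant can therefore have no finite endpoint. So $g_2$ is affine on $\mathbb R$. ∎

We measure the size of $\chi$ by
$$\beta^2=\iint e^{-|x|-|y|}\,\frac{|\chi(x)-\chi(y)|^2}{|x-y|^{7/2}}\,dx\,dy .$$
Since $\chi$ has mean zero on $B_1$, Jensen's inequality and the embedding $H^{3/4}(Q)\subset L^5(Q)$ give, for each rectangle $Q$,
$$\|e^{-|x|}\chi\|_2\le C\beta,\qquad \|\chi\|_{L^5(Q)}\le C_Q\,\beta .\tag{4.2}$$

**Lemma 4.** There is an absolute constant $C$ with the following property. For all $\Lambda,\epsilon>0$ there are $\delta>0$ and $\zeta\in C_c^\infty(\mathbb R^2)$ such that
$$\Big|\int\gamma\,D^2\varphi\Big|\le\epsilon\beta+C\Big|\int r\otimes\nabla\zeta\Big|$$
whenever $F\in\Gamma\setminus\{0\}$, $[D\varphi]\le\Lambda|F|$ and $[r]\le\delta|F|$.

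**Proof.** By linearity in $\varphi$, we may assume $|F|=1$ and $\varphi=Fx+\chi$. Take for $\zeta$ a cutoff of $\gamma$ at a large radius. Two integrations by parts and (4.2) then give $|\int(\gamma-\zeta)D^2\varphi|\le\epsilon\beta/2$.

If no $\delta$ works, there is a sequence of counterexamples with $[r]\to0$. We reach a contradiction by showing that, along a subsequence,
$$\Big|\int\zeta\,D^2\varphi\Big|\le C\Big|\int r\otimes\nabla\zeta\Big|+o(1)\beta.\tag{4.3}$$
Every second derivative of $\varphi$, except $\partial_1^2\varphi_1$ and $\partial_2^2\varphi_2$, is a derivative of $r_1$ or $r_2$. By symmetry it is enough to treat $\partial_2^2\varphi_2$.

The off-diagonal entries of $F$ tend to zero, so $F^{-1}$ is eventually bounded by an absolute constant. By Lemma 3, choose a rectangle $Q$, containing $\operatorname{supp}\zeta$ in its interior, such that $\chi\to0$ in $L^5(Q)$ and uniformly on $\partial Q$. Put $h(y)=\zeta(F^{-1}y)$, and denote derivatives of $h$ by subscripts. For late terms, $h\circ\varphi$ vanishes on $\partial Q$. Hence $\int_Q\{v_1,h\circ\varphi\}=0$, that is,
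$$\int_Qh_2(\varphi)\,\partial_1\varphi_1=-\int_Q\big(h_1(\varphi)r_3+h_2(\varphi)r_4\big).\tag{4.4}$$

On the right of (4.4), replacing $\varphi$ by $Fx$ costs at most $C\int_Q|\chi||r|=o(1)\beta$. Each $h_j(Fx)$ is a linear combination of $\partial_1\zeta$ and $\partial_2\zeta$ with bounded coefficients. So the right side of (4.4) obeys the bound in (4.3).

On the left, use $\partial_1\varphi_1=F_{11}+\partial_1\chi_1$ and
$$h_2(\varphi)=h_2(Fx)+h_{21}(Fx)\chi_1+h_{22}(Fx)\chi_2+O(|\chi|^2).$$
The remainder contributes at most $C\|\chi\|_{L^5(Q)}^2\|D\varphi\|_{L^{5/3}(Q)}=o(1)\beta$. The term of order zero is $F_{11}\int h_2(Fx)\,dx=0$. After integration by parts, the quadratic terms are
$$\int\big(h_{21}(Fx)\chi_1+h_{22}(Fx)\chi_2\big)\partial_1\chi_1=-\int h_{22}(Fx)\,\chi_1\,\partial_1\chi_2+O\Big(\int_Q|\chi|^2\Big).$$
This is $o(1)\beta$, because $\partial_1\chi_2=r_2-F_{21}\to0$ in $L^{5/3}(Q)$. Finally, after integration by parts the linear terms are
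$$\int h_{22}(Fx)\,(F_{11}\chi_2-F_{21}\chi_1)=\frac{F_{11}}{F_{22}^2}\int\zeta\,\partial_2^2\varphi_2+o(1)\beta .$$
Since $|F_{11}|/F_{22}^2\ge\frac12$, this proves (4.3). ∎

For $x\in\mathbb R^2$ and $\tau>0$, consider the rescaled pair $\tau^{-1}v(x+\tau\,\cdot)$, $\tau^{-1}\varphi(x+\tau\,\cdot)$. Its residual is $r(x+\tau\,\cdot)$. Denote its number $\beta$ by $\beta(x,\tau)$.

**Lemma 5.** We have
$$\int_0^\infty\!\!\int\beta(x,\tau)^2\,dx\,\frac{d\tau}\tau\le C\|D\varphi\|_2^2 .$$

**Proof.** We may take $\varphi$ compactly supported. By Plancherel's theorem, the inner integral is a constant times $\int|k|^2|\hat\varphi(k)|^2m(\tau k)\,dk$, where
$$m(k)=|k|^{-2}\iint e^{-|y|-|z|}\,\frac{\big|e^{ik\cdot y}-e^{ik\cdot z}-ik\cdot(y-z)e^{-|k|^2}\big|^2}{|y-z|^{7/2}}\,dy\,dz .$$
For $|k|\le1$, the modulus in the numerator is at most $C|k|^2|y-z|(1+|y|+|z|)$, so $m(k)\le C|k|^2$. For $|k|\ge1$, it is at most $\min(2,|k||y-z|)+C|y-z|$, so $m(k)\le C|k|^{-1/2}$. Thus $\int_0^\infty m(\tau k)\,d\tau/\tau\le C$. ∎

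**Lemma 6 (uniform Korn inequality).** There is an absolute constant $K$ such that, for every smooth $v$ and every $\varphi\in C_c^\infty(\mathbb R^2,\mathbb R^2)$,
$$\int|D\varphi|^2\le K\int\big(|r|^2+\operatorname{dist}^2(D\varphi,\mathcal L)\big).$$

**Proof.** We fix $\Lambda$ and $\epsilon$ at the end, and take $\delta,\zeta$ from Lemma 4. Constants denoted by $C$ are independent of these choices.

Let $M$ be the Hardy–Littlewood maximal operator. Since $5/3<2$, the operator $\mathcal Mg=(M|g|^{5/3})^{3/5}$ is bounded on $L^2$. Put
$$\lambda=C_0\big(\Lambda^{-1}\mathcal M(D\varphi)+\delta^{-1}\mathcal Mr\big),\qquad F(\cdot,t)=e^{t\Delta}D\varphi,\qquad L(\cdot,t)=e^{t\Delta}\lambda .$$
If $|y-x|\le\tau$, then $\mathcal Mg(y)\ge4^{-3/5}[g(x+\tau\,\cdot)]$. So, for a suitable absolute constant $C_0$,
$$L(x,\tau^2)\ge\Lambda^{-1}[D\varphi(x+\tau\,\cdot)]+\delta^{-1}[r(x+\tau\,\cdot)].$$
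Let $E$ be the set of $(x,t)$ where $F\in\Gamma\setminus\{0\}$ and $L\le|F|$. If $(x,\tau^2)\in E$, Lemma 4 applies to the rescaled pair and gives
$$\tau|\nabla F(x,\tau^2)|\le\epsilon\beta(x,\tau)+C\Big|\int r(x+\tau y)\otimes\nabla\zeta(y)\,dy\Big| .$$
Square this and integrate against $dx\,d\tau/\tau$. Use Lemma 5 for the first term. For the second use Plancherel's theorem, noting that $\nabla\zeta$ has integral zero. We get
$$\iint_E|\nabla F|^2\,dx\,dt\le C\epsilon^2\|D\varphi\|_2^2+C_\zeta\|r\|_2^2.\tag{4.5}$$

Fix a function $\Psi\ge0$ on $\mathbb M\times\mathbb R$ that is positively homogeneous of degree two and smooth away from the origin. Choose it supported in $\{F\in\Gamma,\ |L|\le|F|\}$ and positive on $(\mathcal L\setminus\{0\})\times\{0\}$. Then $D\Psi$ is Lipschitz, and compactness of the unit sphere gives
$$|F|^2\le C\big(\Psi(F,L)+\operatorname{dist}^2(F,\mathcal L)+L^2\big).\tag{4.6}$$
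For $U=(F,L)$, the heat equation yields
$$\frac d{dt}\int\Psi(U)\,dx=-\int\nabla\big(D\Psi(U)\big)\cdot\nabla U\,dx .$$
Outside $E$ we have $D\Psi(U)=0$, so its spatial gradient vanishes almost everywhere there. Also $U\to0$ in $L^2$ as $t\to\infty$, and $\iint|\nabla L|^2=\frac12\|\lambda\|_2^2$. Integrating in $t$, we find
$$\int\Psi(D\varphi,\lambda)\le C\iint_E|\nabla F|^2+C\|\lambda\|_2^2 .$$
Together with (4.5), (4.6) and the maximal inequality, this gives
$$\|D\varphi\|_2^2\le C(\epsilon^2+\Lambda^{-2})\|D\varphi\|_2^2+C_{\zeta,\delta}\|r\|_2^2+C\|\operatorname{dist}(D\varphi,\mathcal L)\|_2^2 .$$
Choose $\epsilon$ small and $\Lambda$ large, and absorb the first term. ∎

We can now give the example. Define
$$W_0(\xi)=\tfrac14|\xi|^4-2\xi_{11}\xi_{22}(\xi_{12}+\xi_{21})+\xi_{11}^2+\xi_{22}^2+17(\xi_{12}^2+\xi_{21}^2).$$
Let $V_4=0$, and let $V_p(\xi)=(|\xi|^2-3)_+^{p/2}$ for $p>4$.

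**Theorem 2.** There is an absolute constant $\varepsilon_0>0$ such that, for $p\ge4$ and $0<\varepsilon\le\varepsilon_0$, the function
$$W(\xi)=W_0(\xi)-\varepsilon|\xi|^2+V_p(\xi)$$
has the following properties.

(a) There is $c>0$ such that, for all $u\in W^{1,p}(G,\mathbb R^2)$ and $\varphi\in X$,
$$\int_G\big(DW(Du+D\varphi)-DW(Du)\big)\cdot D\varphi\ \ge\ c\int_G\big(|D\varphi|^2+|D\varphi|^p\big).$$
Thus $W$ is integral convex, and $a=DW$ satisfies Hypothesis (A) with $d=0$.

(b) There is no $t\in\mathbb R$ for which $W+t\det$ is convex.

(c) No continuous monotone flux generates the same operator as $DW$, even on compactly supported Lipschitz maps.

**Proof.** Use the coordinates
$$\xi=\begin{pmatrix}z_1+z_2&z_3+z_4\\ z_3-z_4&z_1-z_2\end{pmatrix},$$
and let $y\in\mathbb R^4$ be the coordinates of $\eta$. Then
$$W_0=|z|^4-4z_3(z_1^2-z_2^2)+2(z_1^2+z_2^2)+34(z_3^2+z_4^2).$$
Differentiating twice gives
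$$\begin{aligned}D^2W_0(\xi)[\eta,\eta]={}&4|z-e_3|^2y_1^2+4|z+e_3|^2y_2^2+(4|z|^2+68)(y_3^2+y_4^2)\\&+8(z\cdot y)^2-16y_3(z_1y_1-z_2y_2).\end{aligned}\tag{4.7}$$
Since $16|y_3z_iy_i|\le2z_i^2y_i^2+32y_3^2$ for $i=1,2$, we have
$$D^2W_0(\xi)[\eta,\eta]\ge2|z-e_3|^2y_1^2+2|z+e_3|^2y_2^2+4(1+|z|^2)(y_3^2+y_4^2).\tag{4.8}$$

(a) Let $u$ be smooth on $\mathbb R^2$, let $\varphi\in C_c^\infty(G,\mathbb R^2)$, and take $v=(u_2,u_1)$. The residual $r$ is linear in $\eta=D\varphi$, with coefficients affine in $\xi=Du$. At $z=\pm e_3$ we have $Dv=\pm\mathrm{Id}$, and $r$ vanishes for $\eta=\operatorname{diag}(1,\pm1)$. Therefore
$$|r|\le C\big(|z-e_3||y_1|+|z+e_3||y_2|+(1+|z|)(|y_3|+|y_4|)\big).$$
Moreover,
$$\operatorname{dist}^2(\eta,\mathcal L)=2\big(\min(y_1^2,y_2^2)+y_3^2+y_4^2\big),\qquad \max_\pm|z\pm e_3|\ge1 .$$
So the right side of (4.8) controls both $|r|^2$ and $\operatorname{dist}^2(\eta,\mathcal L)$. By Lemma 6 there is an absolute $\varepsilon_0>0$ with
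$$\int D^2W_0(Du)[D\varphi,D\varphi]\ge4\varepsilon_0\int|D\varphi|^2 .$$
Apply this to three quarters of $D^2W_0$. For $\varepsilon\le\varepsilon_0$ we obtain
$$\begin{aligned}\int D^2W(Du)[D\varphi,D\varphi]&\ge\int\Big(\varepsilon_0|D\varphi|^2+\big(\tfrac14D^2W_0+D^2V_p\big)(Du)[D\varphi,D\varphi]\Big)\\&\ge c\int(1+|Du|^{p-2})|D\varphi|^2 .\end{aligned}$$
The last step is pointwise. Both $W_0$ and $V_p$ are convex, and for large $|\xi|$ the required growth comes from (4.8) if $p=4$, and from $V_p$ if $p>4$.

Replace $u$ by $u+s\varphi$ and integrate over $0\le s\le1$, using $\int_0^1|\xi+s\eta|^{p-2}ds\ge c|\eta|^{p-2}$. This proves (a) for smooth maps. Since $|DW(\xi)|\le C(1+|\xi|^{p-1})$, the general case follows by approximating first $u$ near $\operatorname{supp}\varphi$, and then $\varphi$.

(b) The function $V_p$ vanishes near $z=\pm e_3$, where $|\xi|^2=2$. By (4.7), the second derivative of $W+t\det$ at $z=\pm e_3$ in the direction $\operatorname{diag}(1,\pm1)$ is $-4\varepsilon\pm2t$. At least one of these two numbers is negative.

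(c) Suppose that a continuous monotone flux $\tilde a$ generates the same operator, and put $b=DW-\tilde a$. Then $\int_Gb(Du)\cdot D\varphi=0$ for all compactly supported Lipschitz $u,\varphi$. Taking $\varphi$ affine near $\operatorname{supp}u$ gives $\int_G(b(Du)-b(0))=0$. So each entry of $b$ is a null Lagrangian, and by (ii) $b$ has at most quadratic growth. By Theorem 1, $b+t\operatorname{cof}$ is monotone for some $t$. Adding $\tilde a$ shows that $DW+t\operatorname{cof}$ is monotone, contrary to (b). ∎

## 5. Examples

**Example 1 (the question of Kim and Yan).** Let $N,n\ge2$, and let $\xi'$ be the upper left $2\times2$ block of $\xi\in\mathbb R^{N\times n}$. Take $W$ from Theorem 2 with $p=4$, and put $f(\xi)=W(\xi')$. Theorem 2(a), applied on planar slices, and Fubini's theorem show that this quartic polynomial is integral convex.

It is not the sum of a convex function, a null Lagrangian and a rank-one convex quadratic form. Such a decomposition would restrict to one on $\mathbb M$. By (ii), $W+t\det$ would then be convex for some $t$, contrary to Theorem 2(b).

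**Example 2 (homogeneous fluxes).** Let $2<p<4$, and let $a:\mathbb M\to\mathbb M$ be continuous and positively homogeneous of degree $p-1$. If Hypothesis (A) holds, then $a$ itself is monotone. Indeed, $a+t\operatorname{cof}$ is monotone for some $t$ by Theorem 1, and
$$R^{1-p}(a+t\operatorname{cof})(R\xi)\to a(\xi)\qquad(R\to\infty).$$

**Example 3 (a control system with no monotone flux).** Let $p\ge4$ and take $W$ from Theorem 2. Let $u_0,y_0\in H$ and $\nu>0$, and let $\mathcal U$ be a nonempty closed convex subset of $L^2(0,T;H)$. Following Section 5 of [1], minimize
$$\int_G|u(T,x)|\,dx+\frac12\int_0^T\|u-y_0\|_2^2\,dt+\frac\nu2\int_0^T\|g\|_2^2\,dt$$
over $g\in\mathcal U$, subject to
$$\partial_tu-\operatorname{div}DW(Du)=g,\qquad u|_{\partial G}=0,\qquad u(0)=u_0 .$$
By Theorem 2(c), this system cannot be rewritten with a continuous monotone flux. Nevertheless, Theorem 2(a) makes the standard theory available, and each control has a unique trajectory [2, Theorem 30.A].

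A minimizing sequence has a subsequence with $g_k\rightharpoonup g\in\mathcal U$. Its trajectories $u_k$ are relatively compact in $L^2(0,T;H)$, by the energy estimate and the Aubin–Lions lemma. If $u$ is the trajectory of $g$, then
$$\tfrac12\|u_k(T)-u(T)\|_2^2+c\int_0^T\|Du_k-Du\|_p^p\,dt\le\int_0^T(g_k-g,u_k-u)\,dt\to0 .$$
Lower semicontinuity of the cost now shows that $(u,g)$ is an optimal pair.
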